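# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR LOCAL QUASI-LIKELIHOOD ESTIMATION WITH IMPUTED RESPONSES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Responses missing at random can be imputed by a local quasi-likelihood fit with bandwidth $h_0$, and the completed sample smoothed again with bandwidth $h_2$. We give an elementary, self-contained proof that the resulting estimator is asymptotically normal at an interior point. We assume a concave quasi-likelihood, local smoothness, a locally bounded fourth moment and a bounded, compactly supported density as kernel. The bandwidths tend to zero, with $nh_2\to\infty$, $nh_0^2/h_2\to\infty$ and $h_0/h_2$ having a limit in $[0,\infty]$. One moment bound at the imputation points replaces the uniform convergence theory used for Theorem 2 of Chen, Fan, Li and Zhou (2006). The covariance stated in that theorem is correct when $h_0=o(h_2)$, but not for all bandwidths admitted there. We give the general covariance, and a necessary and sufficient condition for the original statement to hold.

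*Key words and phrases:* Asymptotic normality, bandwidth ratio, local imputation method, missing at random, quasi-likelihood.

## 1. Introduction

The quasi-likelihood of Wedderburn (1974) describes a response through its conditional mean and variance. Fan, Heckman and Wand (1995) combined it with local polynomial fitting. Chen, Fan, Li and Zhou (2006), henceforth CFLZ, adapted the combination to responses missing at random. They fit the complete cases, impute the missing responses, and fit again. Their main result on this procedure, Theorem 2, asserts asymptotic normality with an explicit bias and covariance.

The first objective of this paper is a simpler proof. The difficulty is that the second fit depends on a growing number of nonlinear first fits. CFLZ control them by a stochastic expansion that is uniform over the support of the covariate. That expansion rests on the uniform convergence rates of Mack and Silverman (1982) and on Lemma A.1 of Carroll, Fan, Gijbels and Wand (1997). We know of no other proof for this estimator.

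Much less is needed. The first fit matters only at about $nh_2$ points, and the fit at each of them does not use the observation being imputed. At the $i$th point, the random error of the fit is controlled by a variable $\Delta_i$ built from four ordinary kernel averages. Its fourth moment is $O\{(nh_0)^{-2}\}$, so

$$E\sum_i\Delta_i^4=O\{h_2/(nh_0^2)\}\to0. \tag{1.1}$$

This one bound does two jobs. It gives $\max_i\Delta_i=o_p(1)$, so all the first fits can be linearized at once. By the Cauchy–Schwarz inequality, it also makes the total linearization error negligible. What remains is a variance calculation and Lyapunov's theorem.

The second objective is to correct the statement. As printed, the theorem is false for some of the bandwidths it admits, because the limiting covariance depends on $h_0/h_2$. Our argument treats all ratios together, under weaker assumptions. It proves the original assertion in every case where that assertion is true.

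Imputed least squares smoothers were studied by Chu and Cheng (1995), González-Manteiga and Pérez-González (2004), and Pérez-González, Vilar-Fernández and González-Manteiga (2009). Boente, González-Manteiga and Pérez-González (2009) treated robust versions. The dependence of the variance on the bandwidth ratio, through a convolution of kernels, is a feature of that literature, and we claim no priority for it. Our tools are also familiar. Lemma 1 is a convexity argument in the spirit of Hjort and Pollard (1993). Moment bounds for kernel fits at the design points appear in semiparametric work such as Robinson (1988). The double sum is handled by projection, as in Hoeffding (1948) and CFLZ. The contribution is the use of (1.1) in place of a uniform expansion, together with the corrected quasi-likelihood result.

Section 2 describes the estimator and states the results, and Section 3 comments on their scope. The Appendix contains the regularity conditions and complete proofs.

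## 2. Model and Methodology

### 2.1. The model

Let $(X_i,Y_i,\delta_i)$, $i=1,\ldots,n$, be i.i.d. The covariate $X_i$ has density $f$, and $Y_i$ is observed when $\delta_i=1$. Assume that $P(\delta=1|X,Y)=\pi(X)$ and

$$E(Y|X=t)=m(t),\qquad \mathrm{Var}(Y|X=t)=v(t)=\phi V\{m(t)\},$$

where $V$ is known and $\phi>0$. The quasi-likelihood satisfies $\partial Q(\mu,y)/\partial\mu=(y-\mu)/V(\mu)$. For a link $g$ with inverse $G$, the target is $\eta=g(m)$ and its derivatives at a fixed point $x$.

Put $\varepsilon_i=Y_i-m(X_i)$. Given all the pairs $(X_i,\delta_i)$, the $\varepsilon_i$ are independent, with means zero and variances $v(X_i)$.

### 2.2. The local quasi-likelihood estimator with imputed values

Fix a degree $p\ge0$ and a kernel $K$, and write $K_h(\cdot)=K(\cdot/h)/h$. The complete-case estimator $\hat\eta_C(t)$ is the intercept of the maximizer of

$$\sum_{j=1}^n\delta_jQ[G\{\beta_0+\cdots+\beta_p(X_j-t)^p\},Y_j]K_{h_0}(X_j-t). \tag{2.1}$$

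With $\hat Y_i=\delta_iY_i+(1-\delta_i)G\{\hat\eta_C(X_i)\}$, the imputation estimator $\hat\beta_I(x)$ maximizes

$$\sum_{i=1}^nQ[G\{\beta_0+\cdots+\beta_p(X_i-x)^p\},\hat Y_i]K_{h_2}(X_i-x). \tag{2.2}$$

It estimates $\beta(x)=(\eta(x),\eta'(x),\ldots,\eta^{(p)}(x)/p!)^T$. An estimator may be defined arbitrarily when there is no unique maximizer. We show that, with probability tending to one, this happens in none of the fits that enter $\hat\beta_I(x)$.

### 2.3. Asymptotic properties

Let $z(u)=(1,u,\ldots,u^p)^T$, $k(u)=z(u)K(u)$, $e_1=(1,0,\ldots,0)^T$ and $H_2=\mathrm{diag}(1,h_2,\ldots,h_2^p)$. Define

$$S=\int zz^TK,\qquad S^*=\int kk^T,\qquad U_l=\int u^lk(u)\,du,\qquad K^*=e_1^TS^{-1}k.$$

Since $U_0$ is the first column of $S$, we have $\int K^*=e_1^TS^{-1}U_0=1$. With $\alpha=\eta^{(p+1)}(x)/(p+1)!$, the leading bias is

$$\lambda_n=\alpha\left[S^{-1}U_{p+1}h_2^{p+1}+\{1-\pi(x)\}(e_1^TS^{-1}U_{p+1})S^{-1}U_0h_0^{p+1}\right].$$

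For $0\le c<\infty$, let

$$L_c(w)=\pi(x)k(w)+\{1-\pi(x)\}\int k(w-cu)K^*(u)\,du,$$

and let $L_\infty=\pi(x)k$. Write $\sigma^2(x)=[g'\{m(x)\}]^2v(x)$ and

$$\Sigma(c)=\frac{\sigma^2(x)}{\pi(x)f(x)}S^{-1}\Big(\int L_cL_c^T\Big)S^{-1}.$$

As $L_0=k$, the extreme cases are

$$\Sigma(0)=\frac{\sigma^2(x)}{\pi(x)f(x)}S^{-1}S^*S^{-1},\qquad \Sigma(\infty)=\pi(x)^2\,\Sigma(0).$$

Finally, put $c_n=h_0/h_2$ and

$$Z_n(c)=\frac{g'\{m(x)\}}{\pi(x)f(x)\sqrt{nh_2}}\,S^{-1}\sum_{j=1}^n\delta_j\varepsilon_jL_c\Big(\frac{X_j-x}{h_2}\Big).$$

**Theorem 1.** *Suppose that Condition* 1 *in the Appendix holds and that*

$$h_0\to0,\qquad h_2\to0,\qquad nh_2\to\infty,\qquad nh_0^2/h_2\to\infty. \tag{2.3}$$

*Then, with* $r_n=(nh_2)^{-1/2}+h_0^{p+1}+h_2^{p+1}$,

$$H_2\{\hat\beta_I(x)-\beta(x)\}=\lambda_n+(nh_2)^{-1/2}Z_n(c_n)+o_p(r_n). \tag{2.4}$$

*If also* $c_n\to c\in[0,\infty]$, *then for some* $\lambda(x)=\lambda_n+o_p(h_0^{p+1}+h_2^{p+1})$,

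$$\sqrt{nh_2}\left[H_2\{\hat\beta_I(x)-\beta(x)\}-\lambda(x)\right]\longrightarrow N(0,\Sigma(c)). \tag{2.5}$$

The first coordinate of (2.5) gives the limit law of the estimator of $\eta(x)$. Its leading bias is $\alpha e_1^TS^{-1}U_{p+1}[h_2^{p+1}+\{1-\pi(x)\}h_0^{p+1}]$, and its limiting variance is $e_1^T\Sigma(c)e_1$.

### 2.4. The bandwidth ratio

CFLZ assume

$$nh_0^4\to0,\qquad nh_0^2/\log(1/h_0)\to\infty,\qquad h_2\to0,\qquad nh_2\to\infty, \tag{2.6}$$

which implies (2.3). Their Theorem 2 asserts that, for some $\lambda(x)=\lambda_n+o_p(h_0^{p+1}+h_2^{p+1})$,

$$\sqrt{nh_2}\left[H_2\{\hat\beta_I(x)-\beta(x)\}-\lambda(x)\right]\longrightarrow N(0,\Sigma(0)). \tag{2.7}$$

Let $\tau_n=\sqrt{nh_2}(h_0^{p+1}+h_2^{p+1})$, and let $|\cdot|$ denote the Euclidean or operator norm.

**Corollary 1.** *Under Condition* 1 *and* (2.3), *assertion* (2.7) *holds if and only if*

$$\min\{|\Sigma(c_n)-\Sigma(0)|,\ 1/\tau_n\}\to0. \tag{2.8}$$

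Thus (2.7) holds if $h_0=o(h_2)$ or $\pi(x)=1$. It also holds if $\tau_n\to\infty$, since the remainder in $\lambda(x)$ can then absorb the noise. When $p\ge1$ and $h_2$ has the usual order $n^{-1/(2p+3)}$, (2.6) forces $h_0=o(h_2)$. The original theorem is therefore correct in this principal case.

Now let $\pi(x)<1$. The following choices satisfy (2.6) and have $\tau_n\to0$, yet violate (2.7).

*Example 1.* Take $h_0=n^{-1/3}$ and $h_2=n^{-1/2}$. The limiting covariance is $\pi(x)^2\Sigma(0)$.

*Example 2.* Take $p=1$, a symmetric $K$, and $h_0=h_2=n^{-1/3}$. Then $K^*=K$, and

$$\frac{e_1^T\Sigma(1)e_1}{e_1^T\Sigma(0)e_1}=\frac{\int[\pi(x)K+\{1-\pi(x)\}K*K]^2}{\int K^2}<1.$$

The inequality follows from Plancherel's identity, because the characteristic function of a density has modulus less than one away from the origin.

The discrepancy arises in display (A.5) of CFLZ, which in effect replaces $L_{c_n}$ by $L_0$.

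## 3. Concluding Remarks

The proof uses the model only near $x$. It needs no derivatives of $f$, no bounded support for $X$ and no Lipschitz condition on $K$. Condition (2.3) also allows both bandwidths to have order $n^{-1/(2p+3)}$, which (2.6) excludes when $p\ge1$. We have considered deterministic bandwidths and a fixed interior point. The separate results of CFLZ on mean functionals and bandwidth selection are not addressed.

## Appendix. Proofs of Theorem 1 and Corollary 1

Let $q_l(s,y)=(\partial/\partial s)^lQ\{G(s),y\}$ and $\rho_l(s)=G'(s)^l/V\{G(s)\}$ for $l=1,2$. Then

$$q_1(s,y)=\{y-G(s)\}\rho_1(s),\qquad q_2(s,y)=\{y-G(s)\}\rho_1'(s)-\rho_2(s).$$

**Condition 1.**

1. $q_2(s,y)<0$ for all real $s$ and all $y$ in the range of the response.
2. $f$ and $\pi$ are positive and continuous at $x$. The derivative $\eta^{(p+1)}$ exists near $x$ and is continuous at $x$.
3. $g'''$ and $V''$ exist and are bounded near $m(x)$. Also $g'\{m(x)\}\ne0$ and $v(x)>0$.
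4. $E(Y^4|X=\cdot)$ is bounded near $x$.
5. $K$ is a bounded probability density with bounded support.

Items 1–4 follow from Conditions 1 and 2 of CFLZ. Item 5 is their support condition, together with the properties of the kernel used in their proofs.

Note that (2.3) gives $(nh_0)^2=(nh_2)(nh_0^2/h_2)\to\infty$. Every centre of a fit, and every covariate with nonzero weight, lies within $O(h_0+h_2)$ of $x$. The constants $C$ and the bounds $O(\cdot)$ and $o(\cdot)$ are nonrandom and uniform over such points, for large $n$. When arguments are omitted, $f$ and $\pi$ are evaluated at $x$, and $G'$, $\rho_1$ and $\rho_2$ at $\eta(x)$. We have $G'\rho_1=\rho_2>0$, and $S$ is positive definite.

**Kernel averages.** By a *kernel average* we mean $\bar\xi=N^{-1}\sum_jK_h(X_j-t)\xi_j$, where the $N$ terms are i.i.d. and $|\xi_j|\le C(1+|Y_j|)$ whenever the weight is nonzero. The second and fourth moments of a term are $O(h^{-1})$ and $O(h^{-3})$. Expanding the fourth power, we obtain for $Nh\ge1$

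$$E|\bar\xi-E\bar\xi|^4\le C\{(Nh)^{-3}+(Nh)^{-2}\}\le C(Nh)^{-2}. \tag{A.1}$$

**A common form for the two fits.** Let $P_t$ be the Taylor polynomial of $\eta$ of degree $p$ at $t$. For a centre $t$ and a bandwidth $h$, put

$$u_j=(X_j-t)/h,\qquad z_j=z(u_j),\qquad s_j=P_t(X_j),\qquad K_j=K_h(X_j-t).$$

In the variable $b=\mathrm{diag}(1,h,\ldots,h^p)\{\beta-\beta(t)\}$, both (2.1) and (2.2) are positive multiples of

$$\ell(b)=N^{-1}\sum_j\omega_jK_jQ\{G(s_j+b^Tz_j),y_j\},$$

with $(\omega_j,y_j)=(\delta_j,Y_j)$ and $(1,\hat Y_j)$, respectively. Differentiation gives

$$\ell'(0)=N^{-1}\sum_j\omega_jK_jz_j\rho_1(s_j)\{y_j-G(s_j)\},\qquad \ell''(0)=N^{-1}\sum_j\omega_jK_jz_jz_j^Tq_2(s_j,y_j).$$

By Condition 1(3), $q_2(\cdot,y)$ is Lipschitz near $\eta(x)$ with constant $C(1+|y|)$. Hence, for a fixed $r>0$ and $|b|\le r$,

$$|\ell''(b)-\ell''(0)|\le CA|b|,\qquad\text{where } A=N^{-1}\sum_j\omega_jK_j(1+|y_j|). \tag{A.2}$$

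Taylor's theorem gives

$$m(X_j)-G(s_j)=h^{p+1}\{G'\alpha u_j^{p+1}+o(1)\}. \tag{A.3}$$

The first lemma is deterministic and serves for both fits.

**Lemma 1.** *Let $\ell$ be concave on $\mathbb R^{p+1}$ and twice continuously differentiable for $|b|\le r$. Let $B$ be symmetric with eigenvalues at least $\kappa>0$. Suppose that*

$$|\ell'(0)|\le d,\qquad |\ell''(b)+B|\le d+M|b|\quad\text{for }|b|\le r.$$

*There are $d_0>0$ and $C$, depending only on $(\kappa,M,r)$, such that if $d\le d_0$, then $\ell$ has a unique maximizer $\hat b$, and*

$$|\hat b|\le C|\ell'(0)|,\qquad |\hat b-B^{-1}\ell'(0)|\le Cd\,|\ell'(0)|.$$

**Proof.** Decrease $r$ so that $r\le1$ and $Mr\le\kappa/4$, and take $d_0=\kappa r/4$. On the ball $|b|\le r$, the eigenvalues of $-\ell''$ are at least $\kappa/2$. Therefore

$$b^T\ell'(b)\le|b|\,|\ell'(0)|-\kappa|b|^2/2.$$

The right side is negative when $|b|=r$, so the maximum over the ball is attained at an interior point $\hat b$. This is a strict local maximum and hence, by concavity, the unique global one. As $\ell'(\hat b)=0$, the display gives $|\hat b|\le2|\ell'(0)|/\kappa$. Finally,

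$$B\hat b-\ell'(0)=\int_0^1\{\ell''(s\hat b)+B\}\hat b\,ds$$

has norm at most $(d+M|\hat b|)|\hat b|\le Cd|\ell'(0)|$. ∎

The imputations that enter (2.2) are those indexed by $\mathcal M=\{i:\delta_i=0,\ K_{h_2}(X_i-x)>0\}$. Note that $P(i\in\mathcal M)\le Ch_2$.

**Lemma 2.** *Under Condition* 1 *and* (2.3), *there are random variables $\Delta_i\ge0$ with $\sum_{i\in\mathcal M}\Delta_i^4=o_p(1)$, and a nonrandom function*

$$\gamma(t,s)=\frac{K^*(u)+o(1)K(u)}{\pi fh_0},\qquad u=\frac{s-t}{h_0},$$

*such that, with probability tending to one, for all $i\in\mathcal M$,*

$$\hat Y_i-m(X_i)=\frac1{n-1}\sum_{j\ne i}\delta_j\varepsilon_j\gamma(X_i,X_j)+h_0^{p+1}\{G'\alpha e_1^TS^{-1}U_{p+1}+o(1)\}+O(\Delta_i^2). \tag{A.4}$$

*Moreover, $\max_{i\in\mathcal M}|\hat Y_i-m(X_i)|=o_p(1)$.*

**Proof.** Condition on $\delta_i=0$ and $X_i=t$, where $K_{h_2}(t-x)>0$. The fit (2.1) at $t$ involves only the other $N=n-1$ observations, which remain i.i.d. Its criterion $\ell$ is concave by Condition 1(1). Splitting $Y_j-G(s_j)$ into $\varepsilon_j$ and $m(X_j)-G(s_j)$, write

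$$\ell'(0)=R+h_0^{p+1}D,\qquad R=N^{-1}\sum_{j\ne i}\delta_jK_jz_j\rho_1(s_j)\varepsilon_j.$$

Each of $R$, $D$, $\ell''(0)$ and $A$ is a kernel average. By (A.3) and continuity, their means satisfy

$$ER=0,\qquad ED=\pi f\rho_2\alpha U_{p+1}+o(1),\qquad B_t:=-E\ell''(0)=\pi f\rho_2S+o(1),\qquad EA=O(1).$$

Let $\Delta_i$ be the sum of the norms of the deviations of these four averages from their means. By (A.1), its conditional fourth moment is at most $C(nh_0)^{-2}$. Removing the conditioning and summing,

$$E\sum_{i\in\mathcal M}\Delta_i^4\le\frac{Cnh_2}{(nh_0)^2}\to0.$$

In particular, $\max_{i\in\mathcal M}\Delta_i=o_p(1)$. By (A.2), with probability tending to one, Lemma 1 applies to every $i\in\mathcal M$ with $B=B_t$, $d=C(\Delta_i+h_0^{p+1})$ and common constants $\kappa,M,r$. Since $h_0^{p+1}|D-ED|\le h_0^{2p+2}+\Delta_i^2$, it yields

$$|\hat b|=O(\Delta_i+h_0^{p+1}),\qquad \hat b=B_t^{-1}(R+h_0^{p+1}ED)+O(\Delta_i^2+h_0^{2p+2}).$$

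Now

$$\hat Y_i-m(t)=G\{\eta(t)+e_1^T\hat b\}-G\{\eta(t)\}=G'\{\eta(t)\}e_1^T\hat b+O(|\hat b|^2).$$

This proves the last assertion. It also proves (A.4), with

$$\gamma(t,s)=G'\{\eta(t)\}\,\rho_1\{P_t(s)\}\,e_1^TB_t^{-1}k(u)/h_0,$$

which has the stated form because $G'\rho_1=\rho_2$. ∎

**Proof of Theorem 1.** Let $\ell$ now be the second criterion, so that $t=x$, $h=h_2$ and $N=n$. Put $B=f\rho_2S$ and, with $w=(s-x)/h_2$,

$$a(s)=h_2^{-1}k(w)\rho_1\{P_x(s)\}=h_2^{-1}\{\rho_1k(w)+o(1)K(w)\}.$$

(i) *The score.* We have

$$\ell'(0)=\frac1n\sum_{i=1}^na(X_i)\Big[\{m(X_i)-G(s_i)\}+\delta_i\varepsilon_i+(1-\delta_i)\{\hat Y_i-m(X_i)\}\Big].$$

Insert (A.3) in the first term and (A.4) in the third. By (A.1), $n^{-1}\sum_i|a(X_i)|=O_p(1)$, and

$$\frac1n\sum_ia(X_i)u_i^{p+1}\xrightarrow{p}f\rho_1U_{p+1},\qquad \frac1n\sum_i(1-\delta_i)a(X_i)\xrightarrow{p}(1-\pi)f\rho_1U_0.$$

Thus the bias terms add up to $B\lambda_n+o_p(h_0^{p+1}+h_2^{p+1})$. Since $\#\mathcal M=O_p(nh_2)$, the remainders in (A.4) contribute at most

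$$\frac C{nh_2}\sum_{i\in\mathcal M}\Delta_i^2\le\frac C{nh_2}\Big(\#\mathcal M\sum_{i\in\mathcal M}\Delta_i^4\Big)^{1/2}=o_p\{(nh_2)^{-1/2}\}.$$

Collecting the coefficient of each $\varepsilon_j$, we obtain

$$\ell'(0)=B\lambda_n+\frac1n\sum_{j=1}^n\delta_j\varepsilon_jW_j+o_p(r_n), \tag{A.5}$$

where

$$W_j=a(X_j)+\frac1{n-1}\sum_{i\ne j}(1-\delta_i)a(X_i)\gamma(X_i,X_j).$$

(ii) *The weights.* Let $\bar K(w)=K(w)+\int K(w-c_nu)K(u)\,du$. Whatever the value of $c_n$, this function is bounded by $2\sup K$, has integral 2, and vanishes unless $|h_2w|\le C(h_0+h_2)$. Also $|L_{c_n}|\le C\bar K$. Hence $E\bar K(u_j)^l\le Ch_2$ for $l=2,4$, where $u_j=(X_j-x)/h_2$.

Given $X_j$, the sum in $W_j$ has i.i.d. terms. Substituting $X_i=X_j-h_0u$ in their expectation gives

$$E(W_j|X_j)=\frac{\rho_1}{\pi h_2}\{L_{c_n}(u_j)+o(1)\bar K(u_j)\}.$$

Their variance gives

$$E|W_j-E(W_j|X_j)|^2\le\frac{E|a(X_1)\gamma(X_1,X_2)|^2}{n-1}\le\frac C{nh_0h_2}.$$

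As $nh_0\to\infty$, it follows that

$$E\Big|W_j-\frac{\rho_1}{\pi h_2}L_{c_n}(u_j)\Big|^2=o(1/h_2).$$

Given all the $(X_i,\delta_i)$, both sets of weights are fixed. The $\varepsilon_j$ are then independent and centred, with bounded variance wherever a weight is nonzero. Replacing $W_j$ by $\rho_1L_{c_n}(u_j)/(\pi h_2)$ in (A.5) therefore causes a mean squared error of $o\{1/(nh_2)\}$. Using $\rho_1/\rho_2=g'\{m(x)\}$, we conclude that

$$B^{-1}\ell'(0)=\lambda_n+(nh_2)^{-1/2}Z_n(c_n)+o_p(r_n). \tag{A.6}$$

(iii) *The limit law.* The vector $Z_n(c_n)$ is a sum of centred i.i.d. terms. By the properties of $\bar K$ and the continuity of $\pi$, $f$ and $v$ at $x$, its covariance is $\Sigma(c_n)+o(1)$, which is bounded. The fourth moments of its terms sum to $O\{1/(nh_2)\}$. Thus $Z_n(c_n)=O_p(1)$. By Lyapunov's theorem and the Cramér–Wold device, $Z_n(c_n)\to N(0,\Sigma)$ along any subsequence on which $\Sigma(c_n)\to\Sigma$.

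The map $c\mapsto L_c$ is continuous from $[0,\infty]$ to $L^2$. At finite $c$, this follows from Minkowski's integral inequality and the continuity of translation in $L^2$. At infinity, it follows from Young's inequality,

$$\Big\|\int k(\cdot-cu)K^*(u)\,du\Big\|_2\le c^{-1/2}\|k\|_1\|K^*\|_2.$$

Hence $c_n\to c$ implies $\Sigma(c_n)\to\Sigma(c)$.

(iv) *The estimator.* Since $q_2$ is affine in $y$, it is negative on the convex hull of the range of the response. The point $m(x)$ is interior to that hull, because $v(x)>0$. By Lemma 2, with probability tending to one, all $\hat Y_i$ with $i\in\mathcal M$ lie in the hull, so that $\ell$ is concave.

Replacing these $\hat Y_i$ by $m(X_i)$ changes $\ell''(0)$ and $A$ by $o_p(1)$ and turns both into kernel averages. So (A.1) gives $\ell''(0)=-B+o_p(1)$ and $A\le C+o_p(1)$. Also $\ell'(0)=O_p(r_n)$ by (A.6). In view of (A.2), Lemma 1 applies with $d=|\ell'(0)|+|\ell''(0)+B|=o_p(1)$, and gives

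$$H_2\{\hat\beta_I(x)-\beta(x)\}=B^{-1}\ell'(0)+o_p(r_n).$$

Together with (A.6), this proves (2.4).

For (2.5), note that $r_n=(1+\tau_n)/\sqrt{nh_2}$. The fraction $\tau_n/(1+\tau_n)$ of the remainder in (2.4) is $o_p(h_0^{p+1}+h_2^{p+1})$, and we add it to $\lambda_n$ to define $\lambda(x)$. The rest is $o_p\{(nh_2)^{-1/2}\}$, so (2.5) follows from (iii). ∎

**Proof of Corollary 1.** Suppose that (2.8) holds. Put $\tilde Z_n=Z_n(c_n)$ if $|\Sigma(c_n)-\Sigma(0)|\le1/\tau_n$, and $\tilde Z_n=Z_n(0)$ otherwise. The covariance of $\tilde Z_n$ tends to $\Sigma(0)$, so $\tilde Z_n\to N(0,\Sigma(0))$ as in (iii). The difference $Z_n(c_n)-\tilde Z_n$ vanishes in the first case. Along indices of the second kind, $\tau_n\to\infty$ and the difference is $O_p(1)=o_p(\tau_n)$. Thus $(nh_2)^{-1/2}\{Z_n(c_n)-\tilde Z_n\}$ can be included in $\lambda(x)$, and (2.4) gives (2.7).

If (2.8) fails, there is a subsequence on which $\tau_n$ is bounded and $\Sigma(c_n)\to\Sigma\ne\Sigma(0)$. Along it, every admissible $\lambda(x)$ satisfies $\sqrt{nh_2}\{\lambda(x)-\lambda_n\}=o_p(1)$. By (2.4) and (iii), the left side of (2.7) then converges to $N(0,\Sigma)$, so (2.7) fails. ∎

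## References

Boente, G., González-Manteiga, W. and Pérez-González, A. (2009). Robust nonparametric estimation with missing data. *J. Statist. Plann. Inference* **139**, 571-592.

Carroll, R. J., Fan, J., Gijbels, I. and Wand, M. P. (1997). Generalized partially linear single-index models. *J. Amer. Statist. Assoc.* **92**, 477-489.

Chen, J., Fan, J., Li, K.-H. and Zhou, H. (2006). Local quasi-likelihood estimation with data missing at random. *Statist. Sinica* **16**, 1071-1100.

Chu, C. K. and Cheng, P. E. (1995). Nonparametric regression estimation with missing data. *J. Statist. Plann. Inference* **48**, 85-99.

Fan, J., Heckman, N. E. and Wand, M. P. (1995). Local polynomial kernel regression for generalized linear models and quasi-likelihood functions. *J. Amer. Statist. Assoc.* **90**, 141-150.

González-Manteiga, W. and Pérez-González, A. (2004). Nonparametric mean estimation with missing data. *Comm. Statist. Theory Methods* **33**, 277-303.

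Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Preprint, arXiv:1107.3806.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19**, 293-325.

Mack, Y. P. and Silverman, B. W. (1982). Weak and strong uniform consistency of kernel regression estimates. *Z. Wahrsch. Verw. Gebiete* **61**, 405-415.

Pérez-González, A., Vilar-Fernández, J. M. and González-Manteiga, W. (2009). Asymptotic properties of local polynomial regression with missing data and correlated errors. *Ann. Inst. Statist. Math.* **61**, 85-109.

Robinson, P. M. (1988). Root-$N$-consistent semiparametric regression. *Econometrica* **56**, 931-954.

Wedderburn, R. W. M. (1974). Quasi-likelihood functions, generalized linear models, and the Gauss-Newton method. *Biometrika* **61**, 439-447.
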